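\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Fixation probabilities for frequency-dependent Moran processes on star-like bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Souza and Neves [arXiv:2003.05462] solved the birth-death (BD) and death-birth (DB) Moran processes on the star with one center and $n$ leaves, for two types whose fitnesses depend on their frequencies in the whole population. We extend their results to bipartite graphs with $m$ centers. For BD updating on any connected biregular bipartite graph, and any monotone relative fitness, we enclose the fixation probabilities between two explicit expressions. This covers every $2\times2$ game with positive pay-offs. The two expressions coincide, and give the known exact solutions, when $m=1$ or fitness is constant. For a single mutant they are optimal in a class of weighted graphs containing the biregular ones. We then let $n\to\infty$, assuming smooth frequency dependence. Under BD updating, the exponential rates of the star, which correspond to squaring the relative fitness, hold on all connected bipartite graphs whose leaves have nearly equal degrees, much smaller than those of the centers. On the complete bipartite graph $K_{m,n}$ with $m/n$ small, we find all BD fixation probabilities up to a factor $e^{O(m^2/n)}$, and this order of error is attained. For DB updating on $K_{m,n}$ with $m$ fixed, we prove convergence at a polynomial rate to the solution of $m+1$ linear differential equations.
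\end{abstract}

\section{Introduction}\label{secintro}

In the Moran process \cite{moran}, individuals of two types compete in a population of constant size, with one birth and one death at each step. There are no mutations, so one type eventually takes over. The probability that a given type does so is its \textit{fixation probability}. In a fully mixed population the number of individuals of one type is a Markov chain on an interval. Fixation probabilities are then ratios of sums of products, even when fitnesses depend on the frequencies of the types. Their behavior in large populations is described in \cite{antal,chalubsouza,shapes}.

Lieberman, Hauert and Nowak \cite{lieberman} placed the individuals at the vertices of a graph. On a graph it matters whether the parent is drawn first (BD updating) or the individual who dies is drawn first (DB updating). Their basic example was the \textit{star}, a center joined to $n$ leaves. Under BD updating, a mutant of relative fitness $r$ on a large star behaves like a mutant of fitness $r^2$ in a fully mixed population. Broom and Rycht\'a\v{r} \cite{broom} solved this model exactly, and Chalub \cite{chalub} corrected its asymptotic form.

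This solution has been extended in two directions. The first keeps the star and changes the dynamics. Hadjichrysanthou, Broom and Rycht\'a\v{r} \cite{hadji} treated games on the star under several update rules. De Souza and Neves \cite{star} gave exact formulae for all initial configurations, with frequency-dependent fitness and either BD or DB updating, and studied the limit $n\to\infty$. Later work includes continuous approximations under weak selection \cite{dasilva} and exact results for mixtures of the two rules \cite{mixed,brewster}. All these results use the fact that there is only one center.

The second direction changes the graph and keeps fitness independent of frequency. BD fixation probabilities are then known exactly on complete bipartite graphs and on biregular bipartite graphs, by work of Houchmandzadeh and Vallade \cite{houch}, Monk, Green and Paulin \cite{monk} and Kaveh et al. \cite{kaveh}; see also \cite{alcalde}. These solutions come from a martingale of product form, which is lost when fitness varies.

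Here we allow several centers and frequency dependence together, without assuming weak selection. As in \cite{star}, fitness is a function of the composition of the whole population. We consider connected bipartite graphs with $m$ centers and $n$ leaves and prove four results, the last three for smooth frequency dependence.
\begin{itemize}
\item For BD updating on biregular graphs with monotone relative fitness, two explicit expressions bound the fixation probability at every size (Theorem \ref{thbounds}). The solution for the star and the solution for constant fitness are both cases of equality. For one mutant the bounds are optimal once edge weights are allowed (Proposition \ref{propsharp}).
\item For DB updating on $K_{m,n}$ with $m$ fixed, we identify the limit as $n\to\infty$ and bound the error (Theorem \ref{thDB}).
\item For BD updating, the squaring of relative fitness needs neither symmetry nor good mixing. It gives the right exponential rates whenever the leaves have nearly equal degrees, much smaller than those of the centers (Theorem \ref{thuniv} and Corollary \ref{coruniv}).
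\item For BD updating on $K_{m,n}$ with $m=o(\sqrt n)$, we obtain every fixation probability, however small, with relative error $O(m^2/n)$ (Theorem \ref{thBD}).
\end{itemize}

Sect. \ref{secMoran} defines the processes. Sect. \ref{secExact} contains the bounds for finite graphs. Sect. \ref{secAsymp} deals with large populations, first under DB and then under BD updating. Sect. \ref{secconc} discusses what remains open.

\section{The Moran process}\label{secMoran}

Consider a connected bipartite graph with $N=m+n$ vertices. We call the $m$ vertices of one part \textit{centers} and the $n$ vertices of the other \textit{leaves}, whatever their degrees. The degree of a vertex $u$ is $d_u$. A \textit{configuration} $\omega$ assigns type A or B to each vertex. We always write $k$ and $i$ for the numbers of centers and of leaves of type A.

When there are $s=k+i$ individuals of type A, $1\le s\le N-1$, the types A and B have positive fitnesses $f_s$ and $g_s$. The \textit{relative fitness} is $r_s=f_s/g_s$. The main example is a game with positive pay-off matrix $M$:
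\begin{equation}\label{game}
r_s=\frac{M_{11}(s-1)+M_{12}(N-s)}{M_{21}s+M_{22}(N-s-1)}\;.
\end{equation}
As a ratio of positive affine functions, this $r_s$ is monotone in $s$.

In a BD step, a parent is drawn from the population with probability proportional to fitness, and its offspring replaces a uniformly chosen neighbor. In a DB step, a uniformly chosen individual dies, and the parent of its successor is drawn among its neighbors with probability proportional to fitness. Fitnesses are evaluated at the beginning of the step. We denote by $P(\omega)$ the fixation probability of A. On the complete bipartite graph $K_{m,n}$ it depends only on $(k,i)$ and is written $P^k_i$. The star is $K_{1,n}$.

The \textit{drift} of a function $h$ of the configuration is its expected change in one step. We will use the following classical way of bounding fixation probabilities; see e.g. \cite{chumley} for the Wright-Fisher process.

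\begin{lemma}\label{lemcomp}
Let $h$ equal $0$ at the all-B configuration and $1$ at the all-A configuration. If its drift is everywhere nonnegative, then $P\ge h$. If its drift is everywhere nonpositive, then $P\le h$.
\end{lemma}

\begin{proof}
The expectation of $h$ after $t$ steps is monotone in $t$. It tends to $P$, because absorption is certain.
\end{proof}

Only edges joining different types can change the configuration. Such an edge is of \textit{kind I} if its leaf has type A, and of \textit{kind II} if its center has type A. Let $\nabla_uh$ be the change in $h$ when the type at $u$ is switched, and put $r=r_{k+i}$. Up to a positive factor, the BD drift is a sum over these edges, in which the edge between center $c$ and leaf $l$ contributes
\begin{equation}\label{edges}
\frac{r}{d_l}\nabla_ch+\frac1{d_c}\nabla_lh\quad\text{(kind I)},
\qquad
\frac{r}{d_c}\nabla_lh+\frac1{d_l}\nabla_ch\quad\text{(kind II)}.
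\end{equation}

The graph is \textit{biregular} if degrees are constant on each part. We then name the parts so that $m\le n$, and $d_l/d_c=m/n$ on every edge. This is the only consequence of biregularity that we need, so we introduce a weighted version of it. A \textit{balanced graph} with parameter $\eps\in(0,1]$ is a connected bipartite graph with positive edge weights $c_e$. A reproducing leaf sends its offspring along an incident edge $e$ with probability $c_e$, and a reproducing center does so with probability $\eps c_e$. At each vertex these probabilities must add up to at most $1$, and with the remaining probability nothing changes. BD updating on a biregular graph is the case $c_e=1/d_l$, $\eps=m/n$.

\section{Explicit bounds for the fixation probabilities}\label{secExact}

Let $h$ depend only on $(k,i)$ and be strictly increasing in each variable. As in \cite{star}, we work with differences:
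\[
v(k,i)=h(k+1,i)-h(k,i),\qquad w(k,i)=h(k,i+1)-h(k,i).
\]
On a balanced graph, let $\lambda$ and $\mu$ be the total weights of the edges of kinds I and II. The BD drift of $h$ is a positive multiple of
\begin{equation}\label{drift}
\lambda\,[\,r\,v(k,i)-\eps_{k,i}\,w(k,i-1)\,]+\mu\,[\,\eps_{k,i}\,r\,w(k,i)-v(k-1,i)\,],
\end{equation}
where $r=r_{k+i}$ and $\eps_{k,i}=\eps$. The first term is absent if $k=m$ or $i=0$, and the second if $k=0$ or $i=n$.

Under DB updating on $K_{m,n}$, a dead center is replaced by an A with probability $ri/(ri+n-i)$, and a dead leaf with probability $rk/(rk+m-k)$. The drift is thus again a positive multiple of (\ref{drift}), with
\begin{equation}\label{DBeps}
\lambda=i(m-k),\qquad \mu=k(n-i),\qquad \eps_{k,i}=\frac{ri+n-i}{rk+m-k}\;.
\end{equation}

The martingales for constant fitness \cite{houch,monk,kaveh} make both brackets in (\ref{drift}) vanish. In general this is impossible. We will make one bracket vanish and control the sign of the other.

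Call $(k,i)$ a \textit{cell} if $0\le k<m$ and $0\le i<n$, and a \textit{border cell} if moreover $k=0$ or $i=n-1$. On cells, define
\[
\sigma^h(k,i)=\frac{v(k,i+1)}{w(k,i)},\qquad \tau^h(k,i)=\frac{v(k,i)}{w(k+1,i)},
\]
and
\begin{equation}\label{arrays}
\sigma(k,i)=\frac{\eps_{k,i+1}}{r_{k+i+1}},\qquad \tau(k,i)=\eps_{k+1,i}\,r_{k+i+1}.
\end{equation}
Then (\ref{drift}) equals
\begin{equation}\label{drift2}
\lambda\,r\,v(k,i)\left[1-\frac{\sigma(k,i-1)}{\sigma^h(k,i-1)}\right]
+\mu\,v(k-1,i)\left[\frac{\tau(k-1,i)}{\tau^h(k-1,i)}-1\right].
\end{equation}

The ratios $\sigma^h$ and $\tau^h$ cannot be prescribed freely. Computing $h(k+1,i+1)-h(k,i)$ in two ways gives
\begin{equation}\label{closure}
\frac{w(k+1,i)}{w(k,i)}=\frac{1+\sigma^h(k,i)}{1+\tau^h(k,i)}\;.
\end{equation}
For any two positive arrays on the cells, and any \textit{interior point} $0<k<m$, $0<i<n$, put
\begin{multline}\label{defGamma}
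\Gamma(\sigma,\tau)=\sigma(k,i-1)\cdot\tau(k-1,i)\\
\cdot\frac{1+\sigma(k-1,i-1)}{\sigma(k-1,i-1)\,[1+\tau(k-1,i-1)]}
\cdot\frac{1+\tau(k,i)}{\tau(k,i)\,[1+\sigma(k,i)]}\;.
\end{multline}
By (\ref{closure}), the four factors of $\Gamma(\sigma^h,\tau^h)$ are
\[
\frac{v(k,i)}{w(k,i-1)},\quad \frac{v(k-1,i)}{w(k,i)},\quad \frac{w(k,i-1)}{v(k-1,i)},\quad \frac{w(k,i)}{v(k,i)}.
\]
Hence $\Gamma(\sigma^h,\tau^h)=1$, a constraint similar to Kolmogorov's cycle condition for reversibility. The star has no interior points, which explains why it is solvable for all fitnesses.

We now build a function that has the prescribed $\tau$ on all cells and the prescribed $\sigma$ on border cells. For $0\le i<n$ and $0\le k\le m$, let
\begin{equation}\label{defW}
W_i=\prod_{j=1}^{i}\frac{\sigma(0,j-1)\,[1+\tau(0,j)]}{\tau(0,j)\,[1+\sigma(0,j)]},
\qquad
U_k=W_{n-1}\prod_{j=0}^{k-1}\frac{1+\sigma(j,n-1)}{1+\tau(j,n-1)},
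\end{equation}
and let $Z=\sum_{j<n}W_j+\sum_{j<m}\sigma(j,n-1)U_j$. Here and below, such sums start at $j=0$. Set
\begin{equation}\label{defH}
H(0,i)=\frac1Z\sum_{j<i}W_j,\qquad
H(k,n)=H(0,n)+\frac1Z\sum_{j<k}\sigma(j,n-1)U_j .
\end{equation}
The remaining values are obtained by successive averaging, with $k$ increasing and $i$ decreasing:
\begin{equation}\label{fill}
H(k+1,i)=\frac{H(k,i)+\tau(k,i)\,H(k+1,i+1)}{1+\tau(k,i)}\;.
\end{equation}
Note that $H(0,0)=0$ and $H(m,n)=1$.

\begin{lemma}\label{lemH}
Let $\sigma,\tau$ be any positive arrays on the cells, and define $H$ by (\ref{defW})--(\ref{fill}).
\begin{enumerate}
\item[(a)] $H$ is strictly increasing in each variable, $\tau^H=\tau$ on all cells, and $\sigma^H=\sigma$ on border cells.
\item[(b)] Let $\hat\sigma$ be a positive array with $\hat\sigma\ge\sigma$ on border cells and $\Gamma(\hat\sigma,\tau)\ge1$ at all interior points. Then $\hat\sigma\ge\sigma^H$ on all cells. The same holds with all three inequalities reversed.
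\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v,w$ be the differences of $H$. By (\ref{defH}), $w(0,i)$ and $v(k,n)$ are positive. If $w(k,i)$ and $v(k,i+1)$ are positive, then (\ref{fill}) puts $H(k+1,i)$ strictly between $H(k,i)$ and $H(k+1,i+1)$. So $v(k,i)$ and $w(k+1,i)$ are positive, and their ratio is $\tau(k,i)$. This proves the first two claims by induction.

We have $w(0,n-1)=U_0/Z$. If $w(k,n-1)=U_k/Z$, then $\sigma^H(k,n-1)=\sigma(k,n-1)$ by (\ref{defH}), and $w(k+1,n-1)=U_{k+1}/Z$ by (\ref{closure}). This settles the cells with $i=n-1$. For $0<i<n$, equations (\ref{closure}) and (\ref{defW}) give
\[
\sigma^H(0,i-1)=\frac{\tau(0,i)\,w(1,i)}{w(0,i-1)}=\sigma(0,i-1)\,\frac{1+\sigma^H(0,i)}{1+\sigma(0,i)}\;.
\]
Downward induction on $i$ settles the cells with $k=0$.

(b) The claim holds on border cells by (a). Any other cell has the form $(k,i-1)$ with $(k,i)$ an interior point. By induction on the first coordinate minus the second, we may assume that $\hat\sigma\ge\sigma^H$ at $(k-1,i-1)$ and at $(k,i)$. Expression (\ref{defGamma}) is decreasing in these two entries and strictly increasing in the entry at $(k,i-1)$. Thus $\hat\sigma(k,i-1)<\sigma^H(k,i-1)$ would imply $\Gamma(\hat\sigma,\tau)<\Gamma(\sigma^H,\tau)=1$, contrary to the hypothesis. The reversed statement is proved in the same way.
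\end{proof}

For the rest of this section, $H$ is built from the arrays (\ref{arrays}). Take $\hat\sigma=\sigma$ in Lemma \ref{lemH}. If $\Gamma(\sigma,\tau)\le1$ everywhere, then $\sigma^H\ge\sigma$. So (\ref{drift2}) is nonnegative whatever the values of $\lambda$ and $\mu$, and $P\ge H$ by Lemma \ref{lemcomp}. Likewise, $\Gamma(\sigma,\tau)\ge1$ everywhere implies $P\le H$. It remains to calculate $\Gamma$.

\medskip
\noindent\textbf{BD case}: Substituting (\ref{arrays}) in (\ref{defGamma}), with $s=k+i$, we find
\[
\Gamma(\sigma,\tau)=\frac{\varphi(r_{s-1})}{\varphi(r_{s+1})},\qquad \varphi(r)=\frac{r+\eps}{1+\eps r}\;.
\]
The function $\varphi$ is increasing for $\eps<1$ and constant for $\eps=1$. Therefore $\Gamma\le1$ if $r_s$ is nondecreasing, and $\Gamma\ge1$ if it is nonincreasing.

\medskip
\noindent\textbf{DB case}: For constant $r$, write $a_i=ri+n-i$ and $b_k=rk+m-k$. Then
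\[
\Gamma(\sigma,\tau)=\frac{(rb_{k-1}+a_i)(b_{k+1}+ra_i)}{(b_k+ra_{i-1})(rb_k+a_{i+1})}\;.
\]
The numerator minus the denominator is $(r-1)^2(r+1)(b_k-a_i)$. Since $b_k\le m\max(1,r)$ and $a_i\ge n\min(1,r)$, we have $\Gamma\le1$ if $n\ge m\max(r,1/r)$.

\medskip
Bounds on the other side follow by exchanging the types. The relative fitness of B, when there are $s$ individuals of type B, is $\tilde r_s=1/r_{N-s}$. It is monotone in the same direction as $r_s$. Let $\tilde H$ be built from $\tilde r$, and put
\[
H^*(k,i)=1-\tilde H(m-k,n-i).
\]
As B fixates with probability $1-P$, we have proved the following.

\begin{theorem}\label{thbounds}
Let $\omega$ be any configuration with $k$ centers and $i$ leaves of type A.
\begin{enumerate}
\item[(a)] Consider BD updating on a balanced graph, for instance a connected biregular graph with $\eps=m/n\le1$. If $r_s$ is nondecreasing, then
\begin{equation}\label{bounds}
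H(k,i)\le P(\omega)\le H^*(k,i).
\end{equation}
If $r_s$ is nonincreasing, both inequalities are reversed.
\item[(b)] For DB updating on $K_{m,n}$, (\ref{bounds}) holds if $r_s=r$ is constant and $n\ge m\max(r,1/r)$.
\item[(c)] On the star, $P=H=H^*$ for both rules and arbitrary fitnesses. For BD updating on a balanced graph, these equalities also hold if $r_s$ is constant, or if $\eps=1$ and $r_s$ is arbitrary.
\end{enumerate}
\end{theorem}

Part (a) applies to every game (\ref{game}). For a single mutant at a leaf the two bounds are $1/Z$ and $\tilde U_m/\tilde Z$, where tildes refer to $\tilde r$. In the BD case their ingredients are simply
\[
W_i=\prod_{s=1}^{i}\frac1{r_s\,\varphi(r_{s+1})},\quad
U_k=W_{n-1}\prod_{s=n}^{n+k-1}\frac{\varphi(r_s)}{r_s},\quad
Z=\sum_{i<n}W_i+\eps\sum_{k<m}\frac{U_k}{r_{n+k}}.
\]

Part (c) recovers three known results. The case $\eps=1$ is the bipartite instance of the isothermal theorem \cite{lieberman}. For constant $r\neq1$, summing the geometric series gives the formula of \cite{houch,monk,kaveh} for one mutant at a leaf:
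\begin{equation}\label{const}
P=\frac{\beta-1}{\alpha^m\beta^n-1},\qquad \alpha=\frac{\varphi(r)}r,\quad \beta=\frac1{r\varphi(r)}\;.
\end{equation}
For $m=1$, in the notation of \cite{star}, the arrays are $\sigma(0,i-1)=\beta_i/(1-\beta_i)$ and $\tau(0,i)=\alpha_i/(1-\alpha_i)$, and $H$ is the solution (13)--(15) of that paper. Its DB probabilities leave a dead center out when fitness is evaluated. This only shifts an index of $r$ in $\tau$, and has no effect on the limits below.

We finally ask whether (\ref{bounds}) can be improved. Let $m,n\ge2$. Form a star $S_1$ from the first center and the first $n-1$ leaves, and a star $S_2$ from the last leaf and the other $m-1$ centers. Give their edges weight $1/N$. Join the first center to the last leaf by a bridge of weight $t\le 1/N$. This is a balanced graph for any $\eps\in(0,1]$.

Observe the BD process only when the configuration changes. As $t\to0$, its transition probabilities converge to those of a chain that uses the bridge only when neither star contains both types. The limiting chain is finite and is absorbed with probability one, so the fixation probabilities converge too.

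The limiting chain never leaves the set of configurations in which $S_2$ is all B or $S_1$ is all A. On that set it uses an edge of kind I only if $k=0$ or $i=n$. The relevant cell in (\ref{drift2}) is then a border cell. By Lemma \ref{lemH}(a), $H$ has zero drift on the whole set, so $P\to H$ there. This includes a single A anywhere in $S_1$. Exchanging the types, $P\to H^*$ whenever $S_1$ is all B, which includes a single A anywhere in $S_2$. Each star contains both a center and a leaf, so we obtain:

\begin{proposition}\label{propsharp}
Fix $m,n\ge2$, $\eps\in(0,1]$ and a monotone sequence $r_s$. Over all balanced graphs with these parameters and all initial leaves, the infimum and supremum of the BD fixation probability of one mutant are the smaller and the larger of $H(0,1)$ and $H^*(0,1)$. The same holds for a mutant at a center, with $H(1,0)$ and $H^*(1,0)$.
\end{proposition}

\section{Asymptotics}\label{secAsymp}

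From now on graphs are unweighted. We drop monotonicity and assume instead that, uniformly in $s$,
\begin{equation}\label{smooth}
\log r_s=\ell(s/N)+\frac1N\,\ell_1(s/N)+O(N^{-2}),
\end{equation}
with fixed functions $\ell\in C^2[0,1]$ and $\ell_1\in C^1[0,1]$. We write
\[
R(x)=e^{\ell(x)},\qquad p(x)=\frac{xR(x)}{xR(x)+1-x}\;.
\]
The game (\ref{game}) satisfies (\ref{smooth}) with $R=f/g$ and $\ell_1=M_{22}/g-M_{11}/f$, where $f(x)=M_{11}x+M_{12}(1-x)$ and $g(x)=M_{21}x+M_{22}(1-x)$. Constants, including those in $O(\cdot)$, depend only on the data in (\ref{smooth}). In Sect. \ref{secDB} they may also depend on $m$.

\subsection{DB case}\label{secDB}

Consider $K_{m,n}$ with $m$ fixed, and put $q_k(x)=kR(x)/(kR(x)+m-k)$. We will show that the limiting fixation probabilities $\pi^0,\dots,\pi^m$ are determined by
\begin{equation}\label{ode}
(q_k(x)-x)\frac{d\pi^k}{dx}+(m-k)p(x)(\pi^{k+1}-\pi^k)+k(1-p(x))(\pi^{k-1}-\pi^k)=0
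\end{equation}
and the conditions $\pi^0(0)=0$, $\pi^m(1)=1$. By a \textit{solution} we mean functions continuous on $[0,1]$ that satisfy these conditions and equations, with $\pi^k$ of class $C^1$ where $q_k(x)\ne x$. Where $q_k(x)=x$, the first term of (\ref{ode}) is read as zero.

Let each individual die at rate $1$ in continuous time, which does not affect fixation. The state is $(k,x)$, with $x=i/n$. A dead center is replaced by an A with probability $\hat p=p(x)+O(1/n)$, and a dead leaf with probability $\hat q=q_k(x)+O(1/n)$.

We compare this chain with a piecewise deterministic process \cite{davis}, which we call the \textit{limit process}. In it, $\dot x=q_k(x)-x$, while $k$ increases by one at rate $(m-k)p(x)$ and decreases by one at rate $k(1-p(x))$. For this process we set $\hat p=p(x)$ and $\hat q=q_k(x)$. A process of this kind with one center is used in \cite{brewster}.

The first step is to show that in both processes the outcome is nearly decided after a time independent of $n$. Let $\LL$ be the generator of either one, and set
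\[
y=k/m,\qquad z=(x+y)/2,\qquad D=x(1-y)+y(1-x).
\]
Choose $\rho$ so that all $r_s$ and $R(x)$ lie in $[1/\rho,\rho]$. Then $\hat p$, $1-\hat p$, $\hat q$, $1-\hat q$ are within a factor $\rho$ of $x$, $1-x$, $y$, $1-y$, respectively. Since
\[
2\LL z=(1-y)\hat p-y(1-\hat p)+(1-x)\hat q-x(1-\hat q),
\]
we have $|\LL z|\le\rho D$. For $\Lambda>0$, using $e^u-1\ge u$ for the jumps of $x$ in the finite chain, we get
\begin{align*}
e^{\Lambda z}\LL e^{-\Lambda z}
&\ge-(m-k)\hat p+k(1-\hat p)(e^{\Lambda/(2m)}-1)-\frac\Lambda2\,[(1-x)\hat q-x(1-\hat q)]\\
&\ge x(1-y)\left[\frac{\Lambda}{2\rho}-m\rho\right]+y(1-x)\left[\frac m\rho(e^{\Lambda/(2m)}-1)-\frac{\rho\Lambda}2\right].
\end{align*}
Fix $\Lambda$ so large that both brackets in the last line are at least $1$. Applying the same estimate with the types exchanged, we obtain
\begin{equation}\label{expz}
\LL e^{-\Lambda z}\ge De^{-\Lambda z},\qquad \LL e^{-\Lambda(1-z)}\ge De^{-\Lambda(1-z)}.
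\end{equation}

The function $Q=(1-e^{-\Lambda z})(1-e^{-\Lambda(1-z)})$ therefore satisfies $\LL Q\le-e^{-\Lambda}D$. Also, $4z(1-z)=x(1-x)+y(1-y)+D\le3D$, so $0\le Q\le\Lambda^2D$. With $c=e^{-\Lambda}\Lambda^{-2}$, Dynkin's formula gives
\[
\EE Q_T\le e^{-cT},\qquad \int_T^\infty\EE D_t\,dt\le e^{\Lambda-cT}.
\]
Thus $\int_0^\infty|\LL z|\,dt$ is integrable, and the martingale $z_T-\int_0^T\LL z\,dt$ is bounded in $L^1$. It follows that $z_T$ converges almost surely. Its limit $z_\infty$ is $0$ or $1$, because $\EE Q_T\to0$. Moreover,
\begin{equation}\label{tail}
|\Pr(z_\infty=1)-\EE z_T|\le\rho\,e^{\Lambda-cT}.
\end{equation}
For the finite chain, $\Pr(z_\infty=1)=P^k_i$. For the limit process we call this probability $\pi^k(x)$. By (\ref{expz}), $e^{\Lambda z_t}$ is a submartingale, so $\pi^k(x)\ge(e^{\Lambda z}-1)/(e^\Lambda-1)$. In particular, $\pi^1(0)>0$.

The second step is to compare the two processes up to time $T$. Start them at $(k,i/n)$ and $(k,x)$, and call their second coordinates $X^n_t$ and $X_t$. While their values of $k$ agree, let them jump up together at the smaller of their two upward rates, and likewise down. Let $S$ be the first time at which the values of $k$ differ, and let $e(t)=\EE[\,|X^n_t-X_t|\,1_{t<S}]$.

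The process $X^n$ has drift $\hat q-X^n$ and makes jumps of size $1/n$ at total rate at most $n$. Its martingale part thus has variance at most $t/n$. Since $p$ and the $q_k$ are Lipschitz,
\begin{align*}
e(t)&\le|i/n-x|+\sqrt{t/n}+C\int_0^t(e(u)+1/n)\,du,\\
\Pr(S\le T)&\le C\int_0^T(e(t)+1/n)\,dt .
\end{align*}
Put $\Delta=|i/n-x|+n^{-1/2}$. Gronwall's inequality and (\ref{tail}) give, with a larger $C$,
\[
|P^k_i-\pi^k(x)|\le C(e^{CT}\Delta+e^{-cT}).
\]
For $\Delta\le1$, take $T=\log(1/\Delta)/(C+c)$. The right side becomes $2C\Delta^{2\gamma}$, where $2\gamma=c/(C+c)$. With $x=i/n$ this is a rate of convergence. Using it at two points $x$ and $x'$ and letting $i/n\to x$, $n\to\infty$, we also see that $\pi^k$ is H\"older continuous.

The last step is to identify $\pi^k$. Let $x_t$ solve $\dot x=q_k(x)-x$. Put $J=(m-k)p+k(1-p)$ and $I=(m-k)p\,\pi^{k+1}+k(1-p)\pi^{k-1}$. Conditioning on the first jump gives
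\[
\pi^k(x_0)=e^{-\int_0^tJ(x_u)du}\,\pi^k(x_t)+\int_0^te^{-\int_0^sJ(x_u)du}\,I(x_s)\,ds .
\]
As $I$ is continuous, $t\mapsto\pi^k(x_t)$ is $C^1$ with derivative $(J\pi^k-I)(x_t)$. This is (\ref{ode}), both at rest points of the flow and elsewhere.

Conversely, an orbit of the flow either is a rest point or never reaches one. So any solution of (\ref{ode}) is $C^1$ along orbits and is annihilated by $\LL$. Evaluated along the limit process, it is a bounded martingale that converges to $z_\infty$. It therefore equals $\pi^k(x)$.

For a single mutant at a leaf, the first jump gives $P^0_1=m\hat pP^1_1/(1+m\hat p)$, where $\hat p=r_1/(r_1+n-1)$. Collecting these facts, we have:

\begin{theorem}\label{thDB}
Assume (\ref{smooth}) and fix $m\ge1$. Problem (\ref{ode}) has exactly one solution. There are $C,\gamma>0$ such that, under DB updating on $K_{m,n}$,
\[
\max_{k,i}|P^k_i-\pi^k(i/n)|\le Cn^{-\gamma}.
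\]
Moreover, $nP^0_1\to mR(0)\pi^1(0)>0$.
\end{theorem}

For $m=1$, the difference $\pi^1-\pi^0$ has logarithmic derivative $(1-R)/(1+x(R-1))$. Integration gives the limits found in Sect. 4.1 of \cite{star}.

As a new example, take $m=2$ and constant $R=r\ne1$. Put $b=1+(r-1)x$ and $G=\pi^2-\pi^0$. The equations for $k=0$ and $k=2$ give
\begin{equation}\label{twocenters}
\pi^1-\pi^0=\frac{2G-bG'}{2(1+r)},\qquad \frac{d\pi^0}{dx}=\frac{r\,(2G-bG')}{(1+r)\,b}\;.
\end{equation}
Let $t=(r+1)b/(r^2+1)$, $\vartheta=t\,d/dt$ and $\theta=(r+1)/\sqrt{r^2+1}$. For $t\neq1$, the equation for $k=1$ becomes
\[
[(\vartheta+1)^2-\theta^2]\,G=t\,(\vartheta+1)(\vartheta+2)\,G .
\]
So $t^{1-\theta}G$ solves the hypergeometric equation with parameters $(\theta,\theta+1;2\theta+1)$. At $t=1$, that is, at $x=r/(r+1)$, this equation has one regular and one logarithmic solution. Continuity forces
\[
G=G_0\,t^{\theta-1}\,{}_2F_1(\theta,\theta+1;1;1-t).
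\]
The three functions $\pi^k$ now follow from (\ref{twocenters}) and $\pi^0(0)=0$. The constant $G_0$ is fixed by $\pi^2(1)=1$.

\subsection{BD case}

Extend $\ell$ by $\ell(x)=\ell(1)$ for $x>1$. As in \cite{chalubsouza,shapes,star}, the relevant quantity is the \textit{fitness potential}
\[
L(x)=-\int_0^x\ell(y)\,dy .
\]
Fixation is governed by $e^{nL}$ in a fully mixed population of size $n$, and by $e^{2nL}$ on the star. We first show that the second law follows from a condition on degrees alone.

For $0<\delta\le1$, call a connected bipartite graph \textit{$\delta$-star-like} if, for some $d>0$, every leaf has degree in $[d,(1+\delta)d]$ and every center has degree at least $d/\delta$. Counting edges gives $1\le m\le2\delta n$. Biregular graphs qualify with $\delta=m/n$. So does the graph obtained by inserting a vertex in each edge of any connected graph with minimum degree at least $2/\delta$.

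We look for a comparison function that depends on a single coordinate. Define
\[
F_\zeta(z)=\int_0^ze^{2nL(y/n)-2\zeta y}\,dy,\qquad E(u)=\int_0^1e^{2uy}\,dy ,
\]
and note that $e^{-u}E(u)=e^uE(-u)$. Let $\chi(x)$ be this common value at $u=\ell(x)$. The function $\chi$ is positive and Lipschitz. For a configuration $\omega$, put
\[
Y=\sum_{\text{centers }c\text{ of type A}}\frac d{d_c},\qquad z=i+\chi(i/n)\,Y,\qquad h(\omega)=F_\zeta(z).
\]
We have $Y\le\delta k\le2\delta^2n$. Switching a leaf therefore changes $z$ by $\pm(1+O(\delta^2))$. Switching a center $c$ changes it by $\pm\chi(i/n)\,d/d_c=O(\delta)$.

Take $\delta$ small and $|\zeta|\le1$; the following estimates are uniform in $\zeta$. Let $r=r_{k+i}$ and $u=\log r$. If $y\ge0$ and $|y-z|\le2$, then $|y/n-(k+i)/N|=O(\delta)$. Hence $\ell(y/n)=u+O(\delta)$ and
\[
F_\zeta'(y)=F_\zeta'(z)\,e^{-2(u+\zeta)(y-z)}\,(1+O(\delta)).
\]
Integrating, and omitting factors $1+O(\delta)$, we find the changes in $h$:
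\begin{itemize}
\item $F'_\zeta(z)E(-u-\zeta)$ when a leaf becomes A;
\item $-F'_\zeta(z)E(u+\zeta)$ when a leaf becomes B;
\item $\pm F_\zeta'(z)\,e^{-u}E(u)\,d/d_c$ when the center $c$ becomes A or B, respectively.
\end{itemize}
Since $d/d_l=1+O(\delta)$, the contributions (\ref{edges}) of edges of kinds I and II are
\[
\frac{F'_\zeta(z)}{d_c}\,[E(u)-E(u+\zeta)+O(\delta)],\qquad
\frac{rF'_\zeta(z)}{d_c}\,[E(-u-\zeta)-E(-u)+O(\delta)].
\]
On bounded intervals $E'$ has a positive lower bound. So if $C$ is large and $\zeta=\pm C\delta$, with $C\delta\le1$, both contributions have the sign of $-\zeta$. We may also require $C\ge2\max\chi$. Then $i\le z\le i+C\delta k$, and at the all-A configuration $n\le z\le n+C\delta^2n$. Dividing $h$ by its value at that configuration and applying Lemma \ref{lemcomp}, we obtain:

\begin{theorem}\label{thuniv}
Assume (\ref{smooth}). There are $C,\delta_0>0$ such that, for BD updating on any $\delta$-star-like graph with $\delta\le\delta_0$ and for any configuration,
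\begin{equation}\label{univ}
\frac{F_{-C\delta}(i)}{F_{-C\delta}(n+C\delta^2n)}\le P(\omega)\le\frac{F_{C\delta}(i+C\delta k)}{F_{C\delta}(n)}\;.
\end{equation}
\end{theorem}

\begin{corollary}\label{coruniv}
Assume (\ref{smooth}). Consider BD updating on any sequence of $\delta$-star-like graphs with $\delta\to0$, and configurations with $i\ge1$ and $i/n\to x$.
\begin{enumerate}
\item[(a)] $\frac1n\log P(\omega)\to2\left(\max_{[0,x]}L-\max_{[0,1]}L\right)$.
\item[(b)] If $L$ has a unique maximum point $x^*$ in $[0,1]$, then $P(\omega)\to0$ for $x<x^*$ and $P(\omega)\to1$ for $x>x^*$.
\item[(c)] If $R(0)>1$ and $L<0$ on $(0,1]$, then $P(\omega)\to1-R(0)^{-2i}$ for $k=0$ and fixed $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $n\to\infty$, and $e^{\pm2C\delta y}=e^{o(n)}$ on the ranges of integration in (\ref{univ}). As $L$ is Lipschitz, each integral equals $e^{o(n)}$ times the maximum of $e^{2nL(y/n)}$ on its range. This gives (a) and the first half of (b). If $x>x^*$, the same estimate shows that $[i,n+C\delta^2n]$ contributes an exponentially small fraction of $F_{-C\delta}(n+C\delta^2n)$, which gives the second half.

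In (c), there is $c>0$ such that $L(y)\le-cy$ on $[0,1+C\delta^2]$ for small $\delta$. The integrands converge to $R(0)^{-2y}$ and are eventually bounded by $e^{-cy}$, so dominated convergence applies to both sides of (\ref{univ}).
\end{proof}

When the fixation probability is exponentially small, Theorem \ref{thuniv} determines only its exponential rate. We now find the prefactor on $K_{m,n}$. Let $\eps=m/n$ be small, and note that $1/n\le\eps$. The arrays (\ref{arrays}) are $\sigma(k,i)=\eps/r_{k+i+1}$ and $\tau(k,i)=\eps r_{k+i+1}$. In (\ref{drift2}) we may take $\lambda=i(m-k)$ and $\mu=k(n-i)$.

Because $\lambda$ and $\mu$ are now known, the two terms of the drift may be allowed to cancel each other. We use this freedom to bring $\Gamma$ closer to $1$, in the spirit of the perturbed test functions of averaging theory \cite{ethier}. With $x=i/n$, define on cells
\[
\xi(k,i)=\frac{2k}{n}\,\ell'(x)(1-p(x)),\qquad \eta(k,i)=\frac{2(m-1-k)}{n}\,\ell'(x)\,p(x).
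\]
Both are $O(\eps)$. For $|t|\le\eps$, put
\[
\sigma_t=\sigma\,e^{\xi-t},\qquad \tau_t=\tau\,e^{\eta+t}.
\]
Let $H_t$ be the function of Lemma \ref{lemH} built from $\sigma_t$ and $\tau_t$. Below, $v$, $w$, $W_i$ and $Z$ refer to $H_t$. Until $t$ is chosen, all estimates are uniform in $t$.

We begin by showing that $\sigma^{H_t}$ is close to $\sigma_t$. Let $\hat\sigma(k,i)=\sigma_t(k,i)e^{\theta k}$ with $|\theta|\le1/n$. By (\ref{defGamma}),
\begin{align*}
\log\Gamma(\hat\sigma,\tau_t)={}&\log\frac{\hat\sigma(k,i-1)}{\hat\sigma(k-1,i-1)}+\log\frac{\tau_t(k-1,i)}{\tau_t(k,i)}\\
&+\log\frac{1+\hat\sigma(k-1,i-1)}{1+\hat\sigma(k,i)}+\log\frac{1+\tau_t(k,i)}{1+\tau_t(k-1,i-1)}\;.
\end{align*}
The arrays $\hat\sigma$ and $\tau_t$ are $O(\eps)$, and their logarithms change by $O(1/n)$ between adjacent cells. So the last two terms are $O(\eps/n)$. By (\ref{smooth}), $\log(r_{s+1}/r_s)=\ell'(x)/n+O(\eps/n)$ whenever $|s-i|\le m$. Up to $O(\eps/n)$, the first two terms are therefore
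\[
-\frac{\ell'}n+\frac{2\ell'(1-p)}n+\theta\qquad\text{and}\qquad-\frac{\ell'}n+\frac{2\ell'p}n,
\]
with all functions evaluated at $x$. Hence $\log\Gamma(\hat\sigma,\tau_t)=\theta+O(\eps/n)$.

Take $\theta=\pm C_1\eps/n$, with $C_1$ large and then $\eps\le1/C_1$. Lemma \ref{lemH}(b) applies in both directions. Since $k/n\le\eps$, it gives
\begin{equation}\label{close}
\sigma^{H_t}=\sigma_t\,e^{O(\eps^2)}\qquad\text{on all cells.}
\end{equation}
In particular $\sigma^{H_t}=O(\eps)$, and (\ref{closure}) yields
\begin{equation}\label{wratio}
w(k+1,i)=w(k,i)\,e^{O(\eps)}.
\end{equation}
As $v(k,i)=\tau_t(k,i)w(k+1,i)$, we also have $v(k,i)=v(k-1,i)e^{O(\eps)}$ at interior points.

We can now calculate the drift. By (\ref{close}) and $\tau^{H_t}=\tau_t$, the two brackets in (\ref{drift2}) are
\[
\frac{2k}n\,\ell'(1-p)-t+O(\eps^2)\qquad\text{and}\qquad-\frac{2(m-k)}n\,\ell'p-t+O(\eps^2).
\]
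Both are $O(\eps)$, and $r=R(x)e^{O(\eps)}$. At a nonabsorbing state, let $\bar v=v(k,i)$ if $\lambda>0$, and $\bar v=v(k-1,i)$ otherwise. Both terms of (\ref{drift2}) are present only at interior points, so in all cases it equals
\[
\bar v\left\{\frac{2\ell'}n\,\big[\lambda Rk(1-p)-\mu(m-k)p\big]-(\lambda R+\mu)\,(t+O(\eps^2))\right\}.
\]
The square bracket is $nk(m-k)[xR(1-p)-(1-x)p]$, which vanishes by the definition of $p$. Choose $t=\pm C_2\eps^2$, with $C_2$ large and then $\eps\le1/C_2$. The drift has the sign of $-t$, and Lemma \ref{lemcomp} gives
\begin{equation}\label{sandwich}
H_{-C_2\eps^2}(k,i)\le P^k_i\le H_{C_2\eps^2}(k,i).
\end{equation}

It remains to evaluate $H_t$ for these two values of $t$. With $y=j/n$, we have $j/N=y-\eps y+O(\eps^2)$. Thus
\[
\log r_j=\ell(y)-\eps y\ell'(y)+\frac{\ell_1(y)}n+O(\eps^2),\qquad
\log\frac{r_{j+1}}{r_j}=\frac{\ell'(y)}n+O(\eps^2).
\]
Substitution in (\ref{defW}) gives, with all functions evaluated at $y$,
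\[
\log\frac{W_j}{W_{j-1}}=-2\ell+\eps\left[R-\frac1R+2y\ell'\right]-\frac{2\ell_1+\ell'+2(m-1)p\,\ell'}n+O(\eps^2).
\]
We sum this over $1\le j\le i$. By the trapezoidal rule, the first term contributes $2nL(x)-\ell(x)+\ell(0)+O(1/n)$. The next two give Riemann sums of Lipschitz functions, with total error $O(\eps)$. The remainders add up to $O(m^2/n)$. Defining
\begin{align*}
J_1(x)&=\int_0^x\left[R(y)-\frac1{R(y)}-2(p(y)-y)\,\ell'(y)\right]dy,\\
J_0(x)&=-2\int_0^x\big[(1-p(y))\,\ell'(y)+\ell_1(y)\big]\,dy,\\
\Psi(x)&=\exp\big(2nL(x)+mJ_1(x)+J_0(x)\big),
\end{align*}
we conclude that $W_i=\Psi(i/n)\,e^{O(m^2/n)}$. Applying (\ref{wratio}) at most $m$ times then gives
\[
Z\,w(k,i)=\Psi(x)\,e^{O(m^2/n)},\qquad Z\,v(k,i)=\eps R(x)\Psi(x)\,e^{O(m^2/n)}.
\]
For $i<n$, the second relation follows from $v(k,i)=\tau_t(k,i)w(k+1,i)$. For $i=n$, it follows from $v(k,n)=\sigma_t(k,n-1)w(k,n-1)$ and $\Psi(1-1/n)=R(1)^2\Psi(1)e^{O(\eps)}$.

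Adding these differences from $(0,0)$ to $(0,i)$ and then to $(k,i)$ gives $ZH_t(k,i)$. Taking $(k,i)=(m,n)$ gives $Z=e^{O(m^2/n)}\sum_{j<n}\Psi(j/n)$, because $m\eps R(1)\Psi(1)$ is $O(m^2/n)$ times the last term of this sum. Together with (\ref{sandwich}), this proves:

\begin{theorem}\label{thBD}
Assume (\ref{smooth}). There is $\eps_0>0$ such that, under BD updating on $K_{m,n}$ with $1\le m\le\eps_0n$,
\begin{equation}\label{main}
P^k_i=e^{O(m^2/n)}\;\frac{\sum_{j=0}^{i-1}\Psi(j/n)+\frac{km}{n}\,R(i/n)\,\Psi(i/n)}{\sum_{j=0}^{n-1}\Psi(j/n)}\;,
\end{equation}
uniformly in $m$, $n$, $0\le k\le m$ and $0\le i\le n$.
\end{theorem}

We illustrate (\ref{main}) in two situations where a single mutant has an exponentially small chance. The first includes games in which B strictly dominates, and the second includes coordination games.

\begin{corollary}\label{corBD}
In the setting of Theorem \ref{thBD}, let $n\to\infty$ with $m=o(\sqrt n)$. Suppose that $L$ has a unique maximum point $x^*$ in $[0,1]$.
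\begin{enumerate}
\item[(a)] If $x^*=1$ and $R(1)<1$, then
\[
P^0_1\sim(R(1)^{-2}-1)\,e^{-2nL(1)-mJ_1(1)-J_0(1)}.
\]
\item[(b)] If $0<x^*<1$ and $R'(x^*)>0$, then
\[
P^0_1\sim\sqrt{\frac{R'(x^*)}{\pi n}}\;e^{-2nL(x^*)-mJ_1(x^*)-J_0(x^*)}.
\]
Moreover, if $(i-nx^*)/\sqrt n\to u\in\mathbb R$, then $P^k_i\to\Phi\big(u\sqrt{2R'(x^*)}\big)$ uniformly in $k$, where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Psi(0)=1$, and $mJ_1+J_0$ has Lipschitz constant $O(m)=o(\sqrt n)$.

In (a), $L(x)\le L(1)-c(1-x)$ on $[0,1]$ for some $c>0$. So $\Psi(1-j/n)/\Psi(1)$ tends to $R(1)^{2j}$ and is at most $e^{-cj}$ for large $n$. Sum over $j\ge1$ by dominated convergence.

In (b), $R(x^*)=1$, $L''(x^*)=-R'(x^*)$, and $L(x)\le L(x^*)-c(x-x^*)^2$ on $[0,1]$. So $\Psi(x^*+y/\sqrt n)/\Psi(x^*)$ tends to $e^{-R'(x^*)y^2}$ locally uniformly and is at most $e^{-cy^2+|y|}$ for large $n$. After division by $\sqrt n\,\Psi(x^*)$, the sums in (\ref{main}) converge to Gaussian integrals, and the term containing $k$ tends to zero.
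\end{proof}

For $m=1$, the sum $J_1+J_0$ makes explicit the prefactor of Sect. 4.2 of \cite{star}, part of which is left unevaluated there. For constant fitness, $J_0=0$ and $J_1(1)=r-1/r$, which is the correction found by Chalub \cite{chalub}. Corollary \ref{corBD} shows that each further center multiplies $P^0_1$ asymptotically by $e^{-J_1(x^*)}$.

The order of the error in (\ref{main}) cannot be reduced. Take constant $r<1$ and $m=o(n)$. For $(k,i)=(0,1)$, the fraction in (\ref{main}) is asymptotic to $(r^{-2}-1)/\Psi(1)$. The exact value (\ref{const}) is asymptotic to $(r^{-2}-1)/(\alpha^m\beta^n)$. Using $\alpha\beta=r^{-2}$ and expanding $\log\alpha$ in $\eps$, we find
\[
\log\frac{\alpha^m\beta^n}{\Psi(1)}=\frac{m^2}n\left[\frac1r-r+\frac{r^{-2}-r^2}2+O(\eps)\right].
\]
The bracket has a positive limit. In this example, then, the formula is asymptotically exact if and only if $m=o(\sqrt n)$.

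\section{Conclusions}\label{secconc}

With several centers, the difference equations that solve the star become overdetermined, and $\Gamma$ measures their inconsistency. Under BD updating on a balanced graph with monotone relative fitness, the inconsistency has a fixed sign. The exact solution of \cite{star} then turns into two bounds that hold however the centers and leaves are connected. On $K_{m,n}$ the inconsistency can be removed to first order, and the same construction gives asymptotically exact formulae for $m=o(\sqrt n)$.

The two rules respond differently to additional centers. Under BD updating, the exponential rates of the star persist on all $\delta$-star-like graphs as $\delta\to0$. Under DB updating the limit depends on $m$, and hypergeometric functions appear already for two centers and constant fitness.

For $m\ge2$ and general frequency dependence, our results are bounds and asymptotic formulae; we have not found a closed expression at finite size. We also do not know how close unweighted biregular graphs can come to the extremes of Proposition \ref{propsharp}. The BD exponential rate for games on $K_{m,n}$ with $m/n$ tending to a limit in $(0,1)$, the DB limit with growing $m$, and pay-offs computed from neighbors are left for future work.

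\end{document}
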